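# A Tight Quadratic Bound on Monotone Modular Over-Approximation in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** To approach the value of a stochastic game (SG) from above by fixed-point iteration, one needs an operator whose *greatest* fixed point is the value. The widest path operator of Phalakarn, Tsai and Hasuo has this property, but each application solves a game on the whole state space. We ask how much of this global work another operator could avoid. We split an SG into modules that are entered through $b$ ports, and count the real registers that an iteration shares between modules. The Bellman operator shares $b$. We prove that the worst-case optimum is $\Theta(b^2)$ for two classes of time-invariant operators:

1. operators that are monotone in the registers and terminal payoffs, and whose greatest fixed point gives the exact value;
2. continuous semialgebraic operators with a unique fixed point, which gives the exact value.

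The first class may be discontinuous and the second may be non-monotone. A Bellman–Ford table for the widest path game attains the bound in both. Consequently, state-by-state operators in either class need $\Omega(\sqrt N)$ registers per state on average on some $N$-state games. Some restriction on the operators is necessary: a Dijkstra-type evaluation, which lies in neither class, shares only $O(b)$ registers between two modules.

## 1 Introduction

**Stochastic Games and Bounded Value Iteration.** In an SG, Maximizer tries to steer a finite probabilistic system to a target, and Minimizer tries to prevent this. The value function $V$ is the least fixed point (lfp) of the Bellman operator $\Phi$, so iterating $\Phi$ from $0$ approaches $V$ from below. *Bounded value iteration* (BVI) adds a sequence that approaches $V$ from above, in order to know when to stop. Iterating $\Phi$ from $1$ does not work. It converges to the greatest fixed point (gfp), at which the states of a cycle can support one another's estimates.

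**The Widest Path Operator.** Phalakarn, Tsai and Hasuo [19] replace $\Phi$ by an operator $\Omega$ whose only fixed point is $V$. Like $\Phi$, it is monotone, continuous and piecewise linear, and it stores one number per state. What it gives up is locality: one application solves a *widest path game* on the entire state space.

One would like to have locality as well. A natural attempt is to give each state a few auxiliary numbers, such as hop counts or discounted values, and to update them locally. We show that for monotone operators, and for continuous semialgebraic ones, this cannot give the exact value.

**Modular Schemes.** We partition the states into *modules*, as in compositional value iteration [23]. A *port* is a state that can be entered from another module, and $b$ is the number of ports. A *scheme* is an operator on real registers, each updated by one module. A module knows the whole game graph and all transition probabilities, but only its own terminal payoffs. Its computing power is unlimited. The *cost* of a scheme is the number of registers read by a module other than their owner.

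**Contributions.**

1. Every SG has a monotone, continuous, piecewise linear scheme of cost at most $b(b+1)$ with a unique fixed point, which gives the value (Thm. 3.1). This is an unrolling of $\Omega$.
2. On a family of games with two modules, every monotone scheme whose gfp gives the value has cost at least $(b-2)(b-4)/64$ (Thm. 5.3). Here monotonicity is in both registers and payoffs. We also give a tight bound for approximate schemes of finite precision on this family (Thm. 5.4).
3. On the same games, every continuous semialgebraic scheme whose unique fixed point gives the value has cost at least $(b-2)(b-4)/16$ (Thm. 6.3).
4. We derive lower bounds on the number of registers per state for both classes (§7).

The lower bounds apply to every operator in these classes, whether or not it resembles $\Omega$. The table summarizes the results.

| Setting | Fixed point giving the value | Worst-case cost |
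|---|---|---|
| SGs, Bellman operator | least | at most $b$ |
| no Minimizer, monotone and continuous | unique | at most $2b$ |
| SGs, monotone | greatest | $\Theta(b^2)$ |
| SGs, continuous and semialgebraic | unique | $\Theta(b^2)$ |
| SGs with two modules, discontinuity allowed | unique | $O(b)$ |

**Bellman–Ford vs. Dijkstra.** In [19], $\Omega$ is evaluated either by Kleene iteration or by a Dijkstra-type algorithm. The first has quadratic cost in our model, and the second gives the last row of the table. Our results show that the second owes its advantage to its order-dependent choices. No change of operator recovers that advantage within our two classes. The lower bounds do not cover algorithms that make such choices, or iterations whose update rule changes aperiodically with time.

**Organization.** §2 defines the model and §3 proves the upper bound. §4 introduces the hard games. §5 and §6 prove the two lower bounds. §7 discusses consequences and limits, §8 reviews related work, and §9 concludes.

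## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Vectors are ordered pointwise, and $\vee$ is the pointwise maximum. For a monotone map $F$ on $[0,1]^R$, its lfp and gfp are $\mu F$ and $\nu F$. By the Knaster–Tarski theorem, $Z\le F(Z)$ implies $Z\le\nu F$, and $F(Z)\le Z$ implies $\mu F\le Z$.

### 2.1 Stochastic Games

**Definition 2.1 (SG with exits).** An *SG* has a finite state set $S=S_\vartriangle\uplus S_\triangledown\uplus E\uplus T$ and an initial state $s_{\rm init}$. The four parts are Maximizer's states, Minimizer's states, *exits* and *targets*. Each $s\in S_\vartriangle\cup S_\triangledown$ has a finite nonempty set $\mathrm{Av}(s)$ of actions. Each action $a$ has a distribution $\delta(s,a)$ on $S$, with support $\mathrm{Post}(s,a)$.

Given $x\in[0,1]^E$, a play ends with payoff $1$ at a target and with payoff $x_e$ at an exit $e$. An infinite play has payoff $0$.

An exit abbreviates a lottery between a target and a losing sink. It can also stand for a further part of the game whose value is $x_e$. In that case $x_e$ is itself being approximated from above, which makes monotonicity in the payoffs a natural requirement.

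Put $\phi_f(s,a)=\sum_t\delta(s,a)(t)f(t)$. Let $\operatorname{opt}$ mean $\max$ on $S_\vartriangle$ and $\min$ on $S_\triangledown$. On these states define
$$
(\Phi_xf)(s)=\operatorname*{opt}_{a\in \mathrm{Av}(s)}\phi_f(s,a),\qquad
(\Psi_{x,u}f)(s)=\operatorname*{opt}_{a\in \mathrm{Av}(s)}\min\Bigl(\phi_u(s,a),\max_{t\in\mathrm{Post}(s,a)}f(t)\Bigr).
$$
Both operators return $1$ on $T$ and $x_e$ at an exit $e$. The value function is $V_x=\mu\Phi_x$.

### 2.2 The Widest Path Operator

**Theorem 2.2 ([19, Lem. 4.4 and Thm. 5.5]).** *The operator $\Omega_x\colon u\mapsto\mu\Psi_{x,u}$ has $V_x$ as its only fixed point.*

The cited result concerns games without exits. It applies after replacing exits by lotteries, since every fixed point is then $1$ at the target, $0$ at the sink, and $x_e$ at the lottery for $e$.

**Lemma 2.3 (thresholds).** *Let an operator on $[0,1]^R$ be built from minima, maxima and constants. Its lfp $f$ is reached from $0$ in $|R|$ steps. For $\theta\in(0,1]$, the set $\{j:f(j)\ge\theta\}$ is the least solution of the Boolean system obtained by replacing each constant $c$ with the truth value of $c\ge\theta$.*

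*Proof.* Thresholding commutes with minima and maxima. For each $\theta$, the Boolean iteration is an increasing sequence of subsets of $R$, so it stabilizes within $|R|$ steps. ∎

### 2.3 Modular Schemes

Fix an SG and a partition of $S$ into *modules*. A *port* is a successor of a state in another module.

**Definition 2.4 (scheme, cost).** A *scheme* consists of a finite set $R$ of registers, an output register $\mathrm{out}\in R$, an owner module for each register, and maps
$$F_x\colon[0,1]^R\to[0,1]^R\qquad(x\in[0,1]^E).$$
The update $F_x(Z)(j)$ may depend on $x$ only through the payoffs of the exits in the owner of $j$. A register is *shared* if the update of a register with a different owner depends on it. The *cost* is the number of shared registers.

**Definition 2.5 (two classes of schemes).**

- A scheme is *monotone* if $F_x(Z)$ is nondecreasing in $x$ and $Z$. It *solves the game from above* if, in addition, $(\nu F_x)(\mathrm{out})=V_x(s_{\rm init})$ for all $x$.
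- A scheme is *tame* if $(x,Z)\mapsto F_x(Z)$ is continuous and semialgebraic.
- A scheme *solves the game uniquely* if every $F_x$ has exactly one fixed point, and its output is $V_x(s_{\rm init})$.

Tame updates include all compositions of sums, products, minima and maxima. Merging modules never increases the cost.

**Remark 2.6 (cost counts communication).** Suppose one application of an operator is evaluated by a straight-line program over $[0,1]$, each instruction being executed by one module. Add a register for every intermediate result. The fixed points of the resulting scheme correspond bijectively to those of the operator. If all instructions are monotone, the gfps correspond too.

Our lower bounds therefore apply to the number of values exchanged in one iteration, over any number of monotone (respectively, tame) rounds. A periodic schedule of updates, with or without resets, is covered by treating one period as one iteration.

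**Example 2.7.** The Bellman operator is a scheme of cost at most $b$ whose *least* fixed point gives the value.

If there is no Minimizer, collapsing the maximal end components makes the fixed point unique [4,9]. To implement this, each module keeps one register for each maximal end component that it meets. The register holds the best expectation among the module's actions that leave the component, or $0$ if there are none. Each state of the component takes the maximum of these registers. Such a register is shared only if the component meets several modules, and then the component contains a port of the owner. The cost is thus at most $2b$.

## 3 An Upper Bound via Widest Path Games

**Theorem 3.1.** *Every SG with $b$ ports has a monotone tame scheme of cost at most $b(b+1)$ that solves it uniquely. Each module reads only its own registers and those of the ports it can enter.*

*Proof.* Use registers $w_h(s)$ for $s\in S$ and $1\le h\le b+1$, owned by the module of $s$. Put $w_0=0$ and $u=w_{b+1}$. A module updates its part of $w_h$ to the lfp of $\Psi_{x,u}$ restricted to its own states, using $w_{h-1}$ for successors outside the module. The output is $w_{b+1}(s_{\rm init})$.

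By Lem. 2.3, each update is a finite composition of minima, maxima and averages. The scheme is therefore monotone and tame, and only registers of ports are shared.

Fix any $u$ and let $w_1,\dots,w_{b+1}$ be defined by this recursion. Induction gives $w_{h-1}\le w_h\le\mu\Psi_{x,u}$. For $\theta\in(0,1]$, let $Q_h$ be the set of ports at which $w_h\ge\theta$. By Lem. 2.3, $Q_h$ is a fixed function of $Q_{h-1}$. These sets increase, so $Q_{b+1}=Q_b$.

This holds for all $\theta$, so $w_{b+1}=w_b$ on the ports. Hence $w_{b+1}$ is a fixed point of $\Psi_{x,u}$, and it equals $\mu\Psi_{x,u}$. The fixed points of the scheme therefore correspond to those of $\Omega_x$, and Thm. 2.2 applies. ∎

## 4 The Keys-and-Doors Game

A *move to $t$ guarded by $z$* leads to a fresh Minimizer state with two actions. One goes to $t$, and the other goes to a fresh exit with payoff $z$.

**Definition 4.1 (the game $\mathcal G_n$).** Let $n\ge3$ and $x,y\in[0,1]^{n\times n}$. The state $c_0$ is a target and $c_n$ is initial. For $i,v\in[n]$:

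- At $k_v$, Maximizer picks $j\in[n]$ and moves to $c_{j-1}$, guarded by $x_{jv}$.
- At $d_i$, Maximizer picks a key $v\in[n]$ and moves to $k_v$, guarded by $y_{iv}$.
- At $c_i$, Minimizer moves to $c_{i-1}$ or to $d_i$.

Module $\mathsf K$ contains the states $k_v$ with their guards and exits. Module $\mathsf D$ contains the rest. The ports are $k_1,\dots,k_n,c_0,\dots,c_{n-1}$, so $b=2n$.

After eliminating the guards and the $d_i$, the Bellman equations are $f(c_0)=1$ and
$$
f(k_v)=\max_j\min\bigl(x_{jv},f(c_{j-1})\bigr),\qquad
f(c_i)=\min\Bigl(f(c_{i-1}),\ \max_v\min\bigl(y_{iv},f(k_v)\bigr)\Bigr). \tag{1}
$$
For Boolean payoffs, picture a corridor in which room $i$ lies just before door $i$. The entry $x_{jv}$ says that room $j$ contains key $v$. The entry $y_{iv}$ says that key $v$ opens door $i$. The value of $c_i$ says whether one can get past door $i$.

**Lemma 4.2.** *The value of $\mathcal G_n$ is*
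$$\mathrm{Val}(x,y)=\min_{i\in[n]}\ \max_{v\in[n]}\ \max_{j\le i}\ \min(x_{jv},y_{iv}).$$

*Proof.* Fix $\theta\in(0,1]$ and apply Lem. 2.3. Put
$$X_i=\{v:x_{jv}\ge\theta\text{ for some }j\le i\},\qquad Y_i=\{v:y_{iv}\ge\theta\}.$$
If $X_i\cap Y_i\ne\emptyset$ for all $i$, induction on $i$ shows that every $c_i$ has value at least $\theta$. If $X_i\cap Y_i=\emptyset$ for some $i$, then
$$\{c_0,\dots,c_{i-1}\}\cup\{k_v:v\in X_i\} \tag{2}$$
is closed under the thresholded equations (1). This set omits $c_n$, so the value of $c_n$ is below $\theta$. ∎

**Example 4.3.** Suppose that key 1 opens every door and lies only in room 2, and that there are no other keys. The value is $0$. The gfp of (1) gives $1$, because it uses the key to open the door in front of it. A correct scheme must exclude such circular reasoning, although $\mathsf K$ does not know $y$ and $\mathsf D$ does not know $x$.

Both lower bounds use the rectangle argument of communication complexity [12]. For register vectors $Z,Z'$, let $Z\bowtie Z'$ take the registers of $\mathsf K$ from $Z$ and those of $\mathsf D$ from $Z'$.

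**Lemma 4.4 (splicing).** *Suppose that $Z$ and $Z'$ agree on the shared registers. If $Z\le F_{x,y}(Z)$ and $Z'\le F_{x',y'}(Z')$, then*
$$Z\bowtie Z'\le F_{x,y'}(Z\bowtie Z').$$
*The same holds with equalities throughout.*

*Proof.* The vector $Z\bowtie Z'$ agrees with $Z$ on everything that $\mathsf K$ reads, and with $Z'$ on everything that $\mathsf D$ reads. Hence $F_{x,y'}(Z\bowtie Z')=F_{x,y}(Z)\bowtie F_{x',y'}(Z')$. ∎

Both proofs also follow the same plan. We fix the keys for the doors one at a time, and show that a door with $m$ remaining candidate keys accounts for $\Omega(m)$ registers. The main task is to show that different doors cannot reuse the same registers.

## 5 Lower Bound for Monotone Schemes

### 5.1 Families with Distinct Unions

Lindström [13] proved that $m$ nonempty sets, no two disjoint nonempty subfamilies of which have equal unions, cover at least $m$ points. We need a variant in which a single set *misses* many points. The proof combines Tverberg's linear-algebra argument [21] with the vertex argument of Beck and Fiala [2].

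**Lemma 5.1.** *Let $(B_v)_{v\in C}$ be finite sets with union $B$, where $|C|=m\ge2$. Suppose that $\bigcup_{v\in I}B_v\ne\bigcup_{v\in J}B_v$ for all disjoint nonempty $I,J\subseteq C$. Then $|B_v|\le|B|-(m-2)/8$ for some $v$.*

*Proof.* For $\beta\in B$, put $C_\beta=\{v:\beta\in B_v\}$. Call $\beta$ *rare* if $|C\setminus C_\beta|\ge m/4$, and let $s$ be the number of rare points.

Suppose that $s+1\le m/2$. Take a vertex $r$ of the nonempty polytope
$$\Bigl\{r\in[-1,1]^C:\ \sum_{v\in C}r_v=0,\quad\sum_{v\in C_\beta}r_v=0\text{ for every rare }\beta\Bigr\}.$$
At least $m-(s+1)\ge m/2$ coordinates of $r$ equal $\pm1$. The coordinates sum to zero, so $I=\{v:r_v>0\}$ and $J=\{v:r_v<0\}$ each have at least $m/4$ elements.

If $\beta$ is not rare, then $C_\beta$ meets both $I$ and $J$. If $\beta$ is rare, then $C_\beta$ meets $I$ exactly when it meets $J$. The unions over $I$ and $J$ are therefore equal, a contradiction.

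Thus $s>(m-2)/2$. Since $\sum_v|B\setminus B_v|=\sum_\beta|C\setminus C_\beta|\ge sm/4$, some $B_v$ misses at least $s/4$ points. ∎

### 5.2 Counting Register Values

Let $\varepsilon\ge0$, and let $F$ be a monotone scheme for $\mathcal G_n$ such that
$$|(\nu F_{x,y})(\mathrm{out})-\mathrm{Val}(x,y)|\le\varepsilon\quad\text{for all }x,y. \tag{3}$$
By Knaster–Tarski, $\nu F_{x,y}$ is nondecreasing in $(x,y)$.

Let $\mathbf 1$ be the all-ones matrix. For a permutation $P=(v_1,\dots,v_n)$ of $[n]$, let $\mathbf 1_P$ have ones at the positions $(i,v_i)$ and zeros elsewhere. Fix $0\le\kappa<\lambda\le1$, and define
$$Z^t=\nu F_{t\mathbf 1,\,t\mathbf 1}\quad(t\in[0,1]),\qquad Z_P=\nu F_{\lambda\mathbf 1_P,\,\lambda\mathbf 1_P}.$$
Then $Z_P\le Z^\lambda$ and $Z_P(\mathrm{out})\ge\lambda-\varepsilon$.

**Proposition 5.2.** *If $\lambda-\kappa>2\varepsilon$, then the set*
$$\mathcal B=\{(j,t):j\text{ is shared},\ t>Z^\kappa(j),\ t=Z_P(j)\text{ for some }P\}$$
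*has at least $(n-1)(n-2)/16$ elements.*

*Proof.* Put $B_P=\{(j,t)\in\mathcal B:t\le Z_P(j)\}$. For a nonempty family $\mathcal A$ of permutations, define
$$B_{\mathcal A}=\bigcup_{P\in\mathcal A}B_P,\qquad
Z_{\mathcal A}=Z^\kappa\vee\bigvee_{P\in\mathcal A}Z_P,\qquad
p_{\mathcal A}=\kappa\mathbf 1\vee\bigvee_{P\in\mathcal A}\lambda\mathbf 1_P.$$
Monotonicity gives $Z_{\mathcal A}\le F_{p_{\mathcal A},p_{\mathcal A}}(Z_{\mathcal A})$. For a shared register $j$, the number $Z_{\mathcal A}(j)$ is the maximum of $Z^\kappa(j)$ and all $t$ with $(j,t)\in B_{\mathcal A}$. So $B_{\mathcal A}$ determines the shared part of $Z_{\mathcal A}$.

For a sequence $\pi$ of distinct keys, let $B(\pi)$ be the union of $B_P$ over all permutations that begin with $\pi$. Let $\pi$ have length $i-1\le n-2$, and let $C$ be the set of the $m=n-i+1$ unused keys. We claim that the sets $B(\pi v)$, $v\in C$, satisfy the hypothesis of Lem. 5.1.

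Suppose instead that disjoint nonempty $I,J\subseteq C$ give equal unions. Let $\mathcal A$ consist of the permutations that begin with $\pi v$ for some $v\in I$. Define $\mathcal A'$ likewise from $J$. Then $Z_{\mathcal A}$ and $Z_{\mathcal A'}$ agree on the shared registers, and both have output at least $\lambda-\varepsilon$. Lem. 4.4 and Knaster–Tarski give
$$(\nu F_{p_{\mathcal A},p_{\mathcal A'}})(\mathrm{out})\ge\lambda-\varepsilon.$$

In rows $1,\dots,i$ of $p_{\mathcal A}$, the entries above $\kappa$ lie in columns from $\pi$ or $I$. In row $i$ of $p_{\mathcal A'}$, they lie in columns from $J$. Door $i$ therefore shows that $\mathrm{Val}(p_{\mathcal A},p_{\mathcal A'})\le\kappa$. By (3), the output is at most $\kappa+\varepsilon<\lambda-\varepsilon$. This contradiction proves the claim.

Since $B(\pi)=\bigcup_{v\in C}B(\pi v)$, Lem. 5.1 gives a key $v$ with $|B(\pi v)|\le|B(\pi)|-(m-2)/8$. Start with the empty sequence and extend it in this way for $m=n,\dots,2$. We obtain
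$$|\mathcal B|\ge\sum_{m=2}^n\frac{m-2}{8}=\frac{(n-1)(n-2)}{16}.\qquad∎$$

### 5.3 From Values to Registers

A real register could hold many of the values counted in Prop. 5.2. Exactness lets us choose $\kappa$ and $\lambda$ so that it holds at most one.

**Theorem 5.3 (monotone schemes).** *Every monotone scheme that solves $\mathcal G_n$ from above has cost at least $(n-1)(n-2)/16$.*

*Proof.* Take $\varepsilon=0$. Each function $t\mapsto Z^t(j)$ is nondecreasing, so it has at most countably many discontinuities. Choose $\lambda\in(0,1)$ at which all these functions are continuous. This choice fixes the finitely many vectors $Z_P$.

Now choose $\kappa<\lambda$ so close to $\lambda$ that, for all $P$ and $j$,
$$Z_P(j)<Z^\lambda(j)\quad\Longrightarrow\quad Z_P(j)\le Z^\kappa(j).$$
The only pair in $\mathcal B$ that can involve a register $j$ is then $(j,Z^\lambda(j))$. The cost is thus at least $|\mathcal B|$, and Prop. 5.2 applies. ∎

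If a fixed error is allowed, registers can be traded for precision.

**Theorem 5.4 (approximate schemes).** *Let a monotone scheme of cost $K$ satisfy (3) with $0<\varepsilon\le1/3$. If the update of each shared register takes at most $M$ values, then*
$$KM\ge\Bigl\lfloor\frac1{3\varepsilon}\Bigr\rfloor\frac{(n-1)(n-2)}{16}.$$
*On $\mathcal G_n$, this is attained up to a constant factor with $K=2n$ and $M=O(n/\varepsilon)$.*

*Proof.* Apply Prop. 5.2 with $\kappa=3(\ell-1)\varepsilon$ and $\lambda=3\ell\varepsilon$, for $\ell=1,\dots,\lfloor1/(3\varepsilon)\rfloor$. Each resulting pair $(j,t)$ satisfies $Z^\kappa(j)<t\le Z^\lambda(j)$, so different $\ell$ give disjoint sets of pairs. Each $t$ is a value of the update of $j$. This proves the inequality.

For tightness, put $\eta=1/\lceil(n+1)/\varepsilon\rceil$. Round both updates in (1) down to multiples of $\eta$. Then subtract $\eta$ from each key update, truncating at $0$. Let $f$ be any fixed point. Induction on $i$ gives $f(c_i)\ge\mathrm{Val}(x,y)-(i+1)\eta$.

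Conversely, suppose that $f(c_n)>0$, and fix $i$. Some $v$ has $\min(y_{iv},f(k_v))\ge f(c_i)>0$. Then some $j$ has $\min(x_{jv},f(c_{j-1}))>f(c_i)$. The sequence $f(c_0),f(c_1),\dots$ is nonincreasing, so $j\le i$. Hence $f(c_n)\le f(c_i)\le\min(x_{jv},y_{iv})$. As $i$ was arbitrary, $f(c_n)\le\mathrm{Val}(x,y)$. ∎

## 6 Lower Bound for Tame Schemes

Without monotonicity, we can no longer take joins of fixed points. We replace the size of $B(\pi)$ by the dimension of a set of register vectors. We use the following standard facts; see [3] for (a)–(d) and [15] for (e).

**Fact 6.1.** All sets and maps in (a)–(d) are semialgebraic.

- **(a)** Taking the closure preserves dimension. The dimension of a finite union is the largest dimension of its parts.
- **(b)** A set of dimension $d$ has a coordinate projection to $\mathbb R^d$ whose image contains an open ball. A surjection onto an open ball has a semialgebraic section, which is continuous on some smaller ball.
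- **(c)** *(Hardt triviality.)* Let $g\colon Y\to\mathbb R^d$ be continuous. Every open ball contains an open ball $U$ such that $g^{-1}(U)$ is semialgebraically homeomorphic to a product $U\times L$.
- **(d)** A set of dimension $e$ has a continuous injection into $\mathbb R^{2e+1}$. Indeed, its secant directions have dimension at most $2e$, so one can project repeatedly along other directions.
- **(e)** *(Borsuk–Ulam.)* If a continuous map from the unit sphere of $\mathbb R^a$ to $\mathbb R^{a'}$ identifies no antipodal points, then $a'\ge a$.

Call a matrix $p\in[0,1]^{n\times n}$ *full* if every row contains a $1$. In that case $\mathrm{Val}(p,p)=1$.

**Proposition 6.2.** *Let $F$ be a scheme in which $\mathsf K$ holds $x$ and $\mathsf D$ holds $y$. Assume that:*

1. *if $F_{x,y}$ has a fixed point with output $1$, then $\mathrm{Val}(x,y)=1$;*
2. *there is a continuous semialgebraic map $p\mapsto Z(p)$ such that $Z(p)$ is a fixed point of $F_{p,p}$, with output $1$ whenever $p$ is full.*

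*Then the cost of $F$ is at least $(n-1)(n-2)/4$.*

*Proof.* Let $K$ be the cost, and let $z(p)\in\mathbb R^K$ be the shared part of $Z(p)$. By Lem. 4.4, full matrices $p,p'$ satisfy
$$z(p)=z(p')\quad\Longrightarrow\quad\mathrm{Val}(p,p')=1. \tag{4}$$

For a sequence $\pi=(v_1,\dots,v_{i-1})$ of distinct keys, let $X_\pi$ be the set of matrices with the following properties:

- for $j<i$, row $j$ contains exactly one $1$, in column $v_j$, and its other entries are arbitrary in $[0,1)$;
- the remaining rows consist of ones.

Put $d_\pi=\dim z(X_\pi)$. Let $C$ be the set of unused keys, and suppose that $m=|C|\ge2$. We shall prove
$$\max_{v\in C}d_{\pi v}\ge d_\pi+\frac{m-2}{2}. \tag{5}$$
Applying (5) successively for $m=n,\dots,2$ then gives $K\ge(n-1)(n-2)/4$.

*Perturbing row $i$.* Let $H=\{r\in\mathbb R^C:\sum_vr_v=0\}$, which has dimension $m-1$. For $q\in X_\pi$ and $r\in H$ with $\|r\|_\infty\le1/2$, obtain $q[r]$ from $q$ by setting
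$$
q[r]_{iv}=\begin{cases}1+r_v-\max_{v'\in C}r_{v'}&\text{if }v\in C,\\ 1-\|r\|_\infty&\text{otherwise.}\end{cases}
$$
This matrix is full and depends continuously on $(q,r)$, and $q[0]=q$. If $r\ne0$, the ones in row $i$ are exactly at the maximizers of $r$.

For $r\ne0$, the maximizers of $r$ and of $-r$ are disjoint subsets of $C$. Door $i$ thus shows that $\mathrm{Val}(q[r],q'[-r])<1$ for all $q,q'\in X_\pi$. By (4),
$$z(q[r])\ne z(q'[-r])\qquad(r\ne0). \tag{6}$$

Let $Y$ be the set of all vectors $z(q[r])$, and put $D=\dim Y$. The vectors $r$ with a unique maximizer $v$ are dense, and for them $q[r]\in X_{\pi v}$. By continuity, $Y$ lies in the closure of $\bigcup_{v\in C}z(X_{\pi v})$. Fact 6.1(a) gives
$$D\le\max_{v\in C}d_{\pi v}. \tag{7}$$

*Separating the old dimensions.* Put $d=d_\pi$. By Fact 6.1(b), there are a coordinate projection $\mathrm{pr}\colon\mathbb R^K\to\mathbb R^d$, an open ball $U\subseteq\mathbb R^d$ and a continuous map $\sigma\colon U\to X_\pi$ with
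$$\mathrm{pr}\bigl(z(\sigma(u))\bigr)=u\qquad(u\in U).$$
If $d=0$, the ball is a single point.

By Fact 6.1(c), after shrinking $U$ we may assume that $Y_U=Y\cap\mathrm{pr}^{-1}(U)$ is semialgebraically homeomorphic to $U\times L$. Here $L$ is nonempty because $z(X_\pi)\subseteq Y$, and $\dim L\le D-d$. Fact 6.1(d) therefore gives a continuous injection
$$\iota\colon Y_U\to\mathbb R^{\,d+2(D-d)+1}.$$

*Applying Borsuk–Ulam.* Let $u_0$ be the center of $U$. For $(u,r)$ near the origin of $\mathbb R^d\times H$, define
$$g(u,r)=z\bigl(\sigma(u_0+u)[r]\bigr).$$
Since $\mathrm{pr}(g(0,0))=u_0$, the map $g$ sends a sufficiently small sphere about the origin into $Y_U$.

On that sphere, $g(u,r)\ne g(-u,-r)$. If $r\ne0$, this is (6). If $r=0$, then $u\ne0$, and the two vectors project to $u_0+u$ and $u_0-u$. Fact 6.1(e), applied to $\iota\circ g$, now yields
$$d+2(D-d)+1\ge d+m-1.$$
Thus $D\ge d+(m-2)/2$, and (5) follows from (7). ∎

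**Theorem 6.3 (tame schemes).** *A tame scheme for $\mathcal G_n$ has cost at least $(n-1)(n-2)/4$ if either:*

1. *it solves $\mathcal G_n$ uniquely; or*
2. *it is monotone in the registers, its gfp has output $\mathrm{Val}(x,y)$, and its iteration from the all-ones vector converges uniformly in $(x,y)$.*

*Neither case requires monotonicity in the payoffs.*

*Proof.* We verify the hypotheses of Prop. 6.2. In the first case, let $Z(p)$ be the unique fixed point of $F_{p,p}$. Its graph is semialgebraic and compact, so $Z$ is continuous.

In the second case, let $Z(p)=\nu F_{p,p}$. This map is first-order definable, hence semialgebraic by the Tarski–Seidenberg theorem. It is the uniform limit of the continuous iterates, hence continuous.

In both cases, every fixed point of $F_{x,y}$ has output at most $\mathrm{Val}(x,y)$, and $Z(p)$ has output $\mathrm{Val}(p,p)$. ∎

Facts 6.1(a)–(d) hold in every o-minimal expansion of the real field [7]. The theorem therefore also covers continuous updates built with exponentials and logarithms.

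## 7 Consequences and Limits

### 7.1 Registers per State

Call a scheme *local* if every state is a module and reads only its own registers and those of its successors. The Bellman operator is local with one register per state. Thm. 3.1 gives a local scheme with at most $N+1$ registers per state on any $N$-state game.

**Corollary 7.1.** *For infinitely many $N$, there is an $N$-state SG with at most two actions per state that has the following property. Every local scheme that is monotone and solves it from above, or is tame and solves it uniquely, has $\Omega(N^{3/2})$ registers.*

*Proof.* In $\mathcal G_n$, replace Maximizer's choices by binary trees. For each of the $2n$ ports, create a path of $n$ single-action states leading to it. Redirect every move that enters the port from the other module to the start of this path. The value is unchanged, and $N=\Theta(n^2)$.

For $t\in[n]$, form two modules by cutting every path just before its $t$-th state. Only registers of these $2n$ states are shared. The proofs in §5 and §6 use only the formula for the value and the ownership of $x$ and $y$. These states therefore hold at least $(n-1)(n-2)/16$ registers. The $n$ cuts involve disjoint sets of states, so the total is $\Omega(n^3)$. ∎

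The bound becomes linear per state when the parameters are attached to actions. In the next statement, every state is a module. It knows the parameters of its own actions and may read all registers.

**Corollary 7.2.** *Each of the following requires $\Omega(N^2)$ registers on some $N$-state family:*

1. *solving widest path games whose parameters are arbitrary action widths in $[0,1]$, either from above by a monotone scheme or uniquely by a tame scheme;*
2. *solving SGs whose parameters are transition probabilities ranging over $[0,1]$, uniquely by a tame scheme.*

*On these families, $O(N^2)$ registers suffice.*

*Proof.* For the first item, delete the guards of $\mathcal G_n$ and give each formerly guarded action the corresponding payoff as its width. Give the other actions width $1$. This game has $3n+1$ states and the same equations (1).

For the second item, let a move guarded by $z$ succeed with probability $z$ and otherwise fall into a losing sink. This SG has $3n+2$ states. If $\mathrm{Val}(x,y)=1$, its value is $1$ by induction on the doors.

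Otherwise, take the set (2) for $\theta=1$ and a failing door. Choose $\kappa\in[0,1)$ at least as large as every parameter below $1$. Let $f$ be $1$ on this set and $\kappa$ on the other keys and doors. Then $f$ is a pre-fixed point of the Bellman equations, so the value is at most $\kappa$. The value is thus $1$ exactly when $\mathrm{Val}(x,y)=1$, which is all that Prop. 6.2 needs.

For the upper bound, every state publishes its parameters and one state computes the value. In both families, the value is a finite expression in minima, maxima and products of the parameters. ∎

### 7.2 Comparison with the Dijkstra-Type Algorithm

The Dijkstra-type algorithm of [19] can be run between two modules as follows. Each module solves its part of the widest path game, using the final values of settled foreign ports and $0$ for the other foreign ports. It then announces the name and value of its best unsettled port. The larger proposal is settled.

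To see that this is correct, let $\theta$ be the larger proposed value. Tentative values never exceed final values. For every $\theta'>\theta$, the states of tentative value at least $\theta'$ form a set that is closed under the thresholded equations and contains no unsettled port. By Lem. 2.3, the proposed value $\theta$ is final.

One application of $\Omega$ thus exchanges $O(b)$ numbers. By Rem. 2.6 and Thm. 2.2, this gives a semialgebraic scheme of cost $O(b)$ that solves the game uniquely. The announced names are neither monotone nor continuous in the payoffs. In particular, continuity cannot be dropped from Thm. 6.3.

## 8 Related Work

*Bounded value iteration.* End components can be collapsed when there is no Minimizer [4,9]. For SGs, the known remedies include deflation [11], widest paths after fixing Minimizer's choices [18], and widest path games [19]. Recent work treats parity objectives [17] and the scope of Dijkstra-type acceleration [20]. The algorithms of [11,18] select actions using the current lower bound, so they lie outside our two classes. To our knowledge, no superlinear lower bound on the number of shared registers was known for either class.

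*Certificates.* A lower bound on a reachability value can be certified with a ranking function, as is done for Markov decision processes in [6]. Ranks are short, but they can jump when two values cross. Thm. 6.3 measures the cost of having to choose the certifying information continuously.

*Bellman–Ford and nested fixed points.* The unrolling in Thm. 3.1 is a standard device. Its Boolean counterpart gives the quadratic simulation of cyclic constructions by acyclic ones discussed in [5]. Bellman–Ford is known to be optimal or nearly optimal among non-adaptive relaxation sequences [8], and for bounded-length walks in switching networks [10]. Those models prescribe the basic operations, whereas our modules may apply arbitrary monotone real functions. Parys [16] proved an $\Omega(n^2/\log n)$ query bound for evaluating one alternation of fixed points on $n$ Boolean variables. That result concerns queries to a given operator, whereas we allow the operator to be replaced.

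*Real-valued communication.* Abelson [1] and Luo and Tsitsiklis [14] bound the number of smooth messages needed to compute a function. Dimension bounds for messages verified at an equilibrium appear in mechanism design [22]. Rank bounds based on mixed second derivatives give nothing for $\mathrm{Val}$, which locally equals a single coordinate almost everywhere. Our argument in §6 works at the ties between coordinates.

## 9 Conclusions and Future Work

The Bellman operator characterizes the value of an SG as a least fixed point with one shared register per port. A monotone gfp characterization, or a tame one with a unique fixed point, needs $\Theta(b)$ shared registers per port in the worst case. The Bellman–Ford table for the widest path game is therefore optimal in both classes, up to a constant factor.

We leave three questions open. For local schemes on games with two actions per state, the worst-case average number of registers per state lies between $\Omega(\sqrt N)$ and $O(N)$. We do not know whether Thm. 6.3 holds for all continuous schemes. Finally, our games use Minimizer's choices at the states $c_i$, so the proofs do not settle the cost of one-player widest paths.
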